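\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
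\newcommand{\vz}{\mathbf{z}}
\newcommand{\vY}{\mathbf{Y}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\He}{He}

\begin{document}

\title[Critical Neighborhood Size for Sample Quantiles]{Critical Neighborhood Size in the Central Limit Theorem for Sample Quantiles with Locally Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that every set of at most $k$ out of $n$ observations is independent of all the observations outside a neighborhood of size $D$. We show that the Central Limit Theorem for sample quantiles holds up to $D=n^{1/2-\Theta(1/k)}$ and fails beyond that. Thus no finite number of levels of dependency neighborhoods can replace a dependency graph, for which the critical exponent is $1/2$. The same is true for sums of bounded random variables. The counterexample is obtained by applying a differential operator to the density of a random field on a butterfly network. For $k=3$ we also prove a Berry--Esseen bound of order $D^{3/2}/\sqrt n$, which extends the range $D\ll n^{1/4}$ of Dey and Terlov to $D\ll n^{1/3}$.
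\end{abstract}

\maketitle

\section{Introduction}

A sample quantile of $n$ independent observations with a smooth positive density is asymptotically normal, with an error of order $n^{-1/2}$. The same rate holds for many weakly dependent time series~\cite{LS09}. Dey and Terlov~\cite{DT} considered data with no linear order, where all that is known is that each observation, pair and triple is independent of everything outside a neighborhood of size $D$. When the variance parameter is of order one, they bounded the error by $D^2/\sqrt n$ up to a logarithm. This gives a Central Limit Theorem (CLT) for $D\ll n^{1/4}$.

In this article we ask how large the neighborhoods can really be. A single group of $\sqrt n$ identical observations destroys the CLT, so the critical exponent is at most $1/2$. We prove that under the assumptions of~\cite{DT} it is neither $1/4$ nor $1/2$. More generally, with $k$ levels of neighborhoods it falls short of $1/2$ by an amount of exact order $1/k$. The main part of the work is the construction of locally dependent data with $D\le n^{1/2-c/k}$ whose median has a non-Gaussian limit.

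\subsection{Neighborhoods and graphs}
A quantile is governed by sums of indicators, so consider a sum of $n$ bounded random variables with variance $\sigma^2$. There are two standard ways to say that the summands are locally dependent.

A \emph{dependency graph} requires any two sets of variables with no edge between them to be independent. For such a graph with degrees less than $D$, Stein's method gives an error of order $nD^2/\sigma^3$ in the normal approximation~\cite{BR89,Rin94}; see~\cite{Jan26,JL22} for unbounded summands. Cumulants of all orders are under control in this setting, and Janson~\cite{Jan88} used this to prove a CLT as soon as $nD^{r-1}/\sigma^r\to0$ for some $r\ge3$. When $\sigma^2$ is of order $n$, this allows $D\le n^{1/2-\delta}$ for any $\delta>0$. We refer to~\cite{FMN16,MS19} for quantitative results based on cumulants and zero-free regions, and to~\cite{Jan21} for $m$-dependent sequences.

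\emph{Dependency neighborhoods} require the independence only when one of the two sets has at most $k$ elements, usually with $k=2$ or $3$. This is what Stein's method uses, and most of its results are stated in this form~\cite{BKR89,CSZ26,CS04,Fang16,Fang19,LA23,RR96}. The resulting bounds contain a third-order term, for which the general estimate is again $nD^2/\sigma^3$ at best. To our knowledge, it was not known whether the two notions lead to different ranges for the CLT once $k\ge2$. The classical counterexamples for $k$-wise independent variables~\cite{BP09,Pru98} address a much weaker hypothesis, under which a variable need only be independent of a few others at a time.

\subsection{Notations}
We use the following conventions.
\begin{itemize}
\item $Z$ is a standard normal random variable, with distribution function $\Phi$ and density $\phi$. The Hermite polynomials are $\He_j(x)=\E(x+\ii Z)^j$, so that $\phi^{(j)}=(-1)^j\He_j\phi$.
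\item $\dks$ is the Kolmogorov--Smirnov distance.
\item $[n]=\{1,\dots,n\}$ and $X_T=(X_i)_{i\in T}$.
\item $\ve_x$ is a standard basis vector, $|\cdot|$ is the Euclidean norm, and $\partial_{\vz}$ is the derivative along the vector $\vz$.
\item $c,C$ are positive constants that may change from line to line. They depend only on $k$ and on the constants $A,\varepsilon$ below. We write $f\ll g$ for $f=o(g)$.
\end{itemize}

\subsection{Setup}
Let $X_1,\dots,X_n$ be real random variables with distribution functions $F_1,\dots,F_n$. Their joint law may depend on $n$. For $\alpha\in(0,1)$, the sample quantile $Q_n$ is the order statistic of rank $\lfloor n\alpha\rfloor+1$.

\begin{ass}\label{as:smooth}
There are $m_\alpha\in\R$ and constants $A,\varepsilon>0$, not depending on $n$, such that every $F_i$ satisfies $F_i(m_\alpha)=\alpha$ and is twice differentiable on $[m_\alpha-\varepsilon,m_\alpha+\varepsilon]$ with $|F_i'|,|F_i''|\le A$, and
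\[
\theta_n:=\frac1n\sum_{i=1}^nF_i'(m_\alpha)\ge\frac1A .
\]
\end{ass}

Define
\[
S_y:=\sum_{i=1}^n\ind\{X_i\le m_\alpha+y\},\qquad
\sigma_n^2:=\frac{\var S_0}{n},\qquad
\widehat Q_n:=\frac{\theta_n\sqrt n}{\sigma_n}(Q_n-m_\alpha),
\]
where we assume that $\sigma_n>0$. The usual link between quantiles and sums is
\begin{equation}\label{eq:link}
\{Q_n\le m_\alpha+y\}=\{S_y>n\alpha\}.
\end{equation}

\begin{ass}[Condition $\LD(k)$]\label{as:LD}
For every $T\subseteq[n]$ with $|T|\le k$ there is a set $N_T\supseteq T$ with $|N_T|\le D$ such that $X_T$ is independent of $X_{[n]\setminus N_T}$.
\end{ass}

The number $k$ is fixed, while $D$ may grow with $n$. A dependency graph with degrees less than $D$ gives $\LD(k)$ with parameter $kD$ for every $k$.

\begin{remark}
In~\cite{DT,Fang16}, nested neighborhoods $N_i\subseteq N_{ij}\subseteq N_{ijl}$ are required only along chains $j\in N_i$, $l\in N_{ij}$. This is equivalent to $\LD(3)$, up to a factor $3$ in $D$. Indeed, given $T$, extend a chain of distinct elements of $T$ for as long as possible. The resulting set $T'$ has a neighborhood that misses $T\setminus T'$. Repeat with $T\setminus T'$, and let $N_T$ be the union of the neighborhoods obtained. For the converse, take unions to make the neighborhoods nested.
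\end{remark}

\subsection{Main results}
We start with the setting of~\cite{DT}.

\begin{theorem}\label{thm:BE}
Under Assumption~\ref{as:smooth} and $\LD(3)$,
\[
\dks(\widehat Q_n,Z)\le C\,\frac{D^{3/2}}{\sigma_n^2\sqrt n}.
\]
\end{theorem}

For bounded $D$ this includes the upper bound of order $n^{-1/2}$ conjectured in~\cite{DT}. Each further level of neighborhoods enlarges the range in which we can prove the CLT.

\begin{theorem}\label{thm:CLT}
Let $k\ge2$ and suppose that Assumption~\ref{as:smooth} and $\LD(k)$ hold. If
\[
\frac{nD^k}{(\sigma_n\sqrt n)^{k+1}}\to0,
\]
then $\widehat Q_n\to Z$ in distribution. When $\inf_n\sigma_n>0$, it suffices that $D\ll n^{\frac12-\frac1{2k}}$.
\end{theorem}

Our principal result is that a loss of order $1/k$ in the exponent cannot be avoided. This is so even for identically distributed data with neighborhoods generated by an undirected graph.

\begin{theorem}\label{thm:counter}
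For every $k\ge2$ there is $c_k>0$ with the following property. For all large $n$ there are random variables $X_1,\dots,X_n$, each uniform on $[-1,1]$, and a graph $G$ on $[n]$, such that
\begin{enumerate}
\item $\LD(k)$ holds with $D\le n^{\frac12-\frac1{100k}}$, where $N_T$ consists of $T$ and its neighbors in $G$;
\item for $\alpha=1/2$ we have $\theta_n=1/2$ and $\sigma_n^2\to1/2$;
\item the normalized sample median $\widehat Q_n$ converges in distribution to the non-Gaussian law with density $\bigl(1+c_k\He_{2k+2}(x)\bigr)\phi(x)$.
\end{enumerate}
\end{theorem}

Let $\gamma_k$ be the supremum of all $\gamma$ such that $\widehat Q_n\to Z$ in distribution whenever Assumption~\ref{as:smooth} holds, $\inf_n\sigma_n>0$, and $\LD(k)$ holds with $D=O(n^\gamma)$. Theorems~\ref{thm:CLT} and~\ref{thm:counter} give the following.

\begin{cor}\label{cor:gamma}
For every $k\ge2$,
\[
\frac1{100k}\le\frac12-\gamma_k\le\frac1{2k}.
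\]
\end{cor}

In other words, to guarantee a CLT at $D=n^{1/2-\delta}$, a number of levels of order $1/\delta$ is both necessary and sufficient.

The idea behind Theorem~\ref{thm:counter} is as follows. Take a locally dependent vector with density $p$ and an almost Gaussian coordinate sum. Let $\cD$ be a sum of mixed partial derivatives, each taken in $k+1$ mutually adjacent coordinates. Passing from $p$ to $p+c\cD^2p$ preserves $\LD(k)$ exactly, and adds a Hermite term to the law of the sum. The difficulty is to keep the new function nonnegative.

We place noise on the edges of a network, in such a way that it cancels in the sum. Integration by parts then turns $\cD$ into a polynomial in a single directional derivative, whose coefficients are empirical averages of the noise. These coefficients are typically negligible, but they are very large on rare configurations, and positivity must hold there too. We therefore add many small coordinates, called probes, that sample the averages. Through a hidden Gaussian multiplier, the probes give the sum extra variance on exactly those configurations, and this restores positivity.

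\subsection{Organization}
Section~\ref{sec:app} states the consequences for sums. Section~\ref{sec:prelim} contains the normal approximation of sums and the auxiliary estimates. The three theorems are proved in Section~\ref{sec:proofs}. In Section~\ref{sec:optimal} we discuss what is sharp and what remains open.

\section{Application to Janson's normality criterion}\label{sec:app}

Let $\xi_1,\dots,\xi_n$ be centered random variables with $|\xi_i|\le1$, and put
\begin{equation}\label{eq:sum}
S=\sum_{i=1}^n\xi_i,\qquad \sigma^2=\var S>0,\qquad W=S/\sigma .
\end{equation}
For an integer $r\ge3$, Janson's criterion of order $r$ is the implication
\begin{equation}\label{eq:janson}
nD^{r-1}/\sigma^r\to0\quad\Longrightarrow\quad W\to Z\text{ in distribution}.
\end{equation}
For dependency graphs it holds for every $r$~\cite{Jan88}. For dependency neighborhoods, the admissible order is proportional to the number of levels.

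\begin{cor}\label{cor:janson}
Let $k\ge2$. Under $\LD(k)$, the implication~\eqref{eq:janson} is true for $3\le r\le k+1$ and false for $r>50k+1$.
\end{cor}

\begin{proof}
The first claim is Proposition~\ref{prop:CLT} below, since $\LD(k)$ implies $\LD(r-1)$. For the second, take $\xi_i=\ind\{X_i\le0\}-1/2$ with $X_i$ from Theorem~\ref{thm:counter}. We show in Section~\ref{ssec:median} that $W$ has the same non-Gaussian limit as the median. On the other hand, $nD^{r-1}/\sigma^r=O(n^{1/2-(r-1)/(100k)})$, which tends to zero.
\end{proof}

\section{Preliminary Results}\label{sec:prelim}

\subsection{Local dependence}
In this subsection $\xi_i,S,\sigma,W$ are as in~\eqref{eq:sum}. Under $\LD(1)$ at most $nD$ ordered pairs $(i,j)$ have dependent entries, so
\begin{equation}\label{eq:varup}
\sigma^2\le nD .
\end{equation}
The next lemma is a bounded version of a known expansion; see~\cite{Bar86,Fang19,LA23,RR03}. We include a short proof.

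\begin{lem}\label{lem:exp}
Let $k\ge2$ and suppose that $(\xi_i)$ satisfies $\LD(k)$. There are real numbers $b_2=1,b_3,\dots,b_k$ such that for every $C^k$ function $f:\R\to\mathbb C$,
\[
\Bigl|\E Wf(W)-\sum_{r=2}^kb_r\,\E f^{(r-1)}(W)\Bigr|
\le C\,\frac{nD^k}{\sigma^{k+1}}\;\E\sup_{|u|\le D/\sigma}|f^{(k)}(W+u)| .
\]
\end{lem}

\begin{proof}
Let $\mathcal R=\E\sup_{|u|\le D}|f^{(k)}(S+u)|$. We claim the following for $1\le j\le k+1$. If $\Pi$ is a product of at most $j$ of the $\xi_i$, with repetitions allowed, then
\begin{equation}\label{eq:ind}
\E\,\Pi f^{(j-1)}(S)=\sum_{r=j}^kb_{r,j}(\Pi)\,\E f^{(r-1)}(S)+O(D^{k+1-j}\mathcal R),
\end{equation}
with real coefficients that do not depend on $f$. This is trivial for $j=k+1$, and we proceed by downward induction.

Let $j\le k$, let $T$ be the set of indices in $\Pi$, and let $Y=\sum_{i\in N_T}\xi_i$. Then $|Y|\le D$ and $\E(\Pi-\E\Pi)f^{(j-1)}(S-Y)=0$. Taylor expansion around $S$ gives
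\[
\E(\Pi-\E\Pi)f^{(j-1)}(S)=-\sum_{l=1}^{k-j}\frac{(-1)^l}{l!}\,\E(\Pi-\E\Pi)Y^lf^{(j+l-1)}(S)+O(D^{k+1-j}\mathcal R).
\]
Both $\Pi Y^l$ and $Y^l$ are sums of at most $D^l$ products of at most $j+l$ factors. The induction hypothesis for these products yields~\eqref{eq:ind}.

Now take $j=1$ and sum over $\Pi=\xi_i$. The choices $f(x)=1$ and $f(x)=x$ show that the coefficients of $\E f(S)$ and $\E f'(S)$ are $0$ and $\sigma^2$. Rescaling by $\sigma$ finishes the proof.
\end{proof}

Bounds that consist of the third cumulant and the square root of a fourth-order term appear in~\cite{Fang19} for the Wasserstein-2 distance, and in~\cite[Theorem~2.4]{JL22} for dependency graphs. The point of the next proposition is that the first of these terms is always dominated by the second. The smoothing step is standard; see~\cite{RR96}.

\begin{prop}\label{prop:BE}
If $(\xi_i)$ satisfies $\LD(3)$, then $\dks(W,Z)\le C\sqrt{nD^3}/\sigma^2$.
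\end{prop}

\begin{proof}
Let $\delta=\sqrt{nD^3}/\sigma^2$ and $\Delta=\dks(W,Z)$. We may assume that $\delta\le1$. By~\eqref{eq:varup}, $D/\sigma\le\delta$. Apply Lemma~\ref{lem:exp} with $k=3$ to $f(w)=e^{tw}$, where $t=\pm1/\delta$. Since $\E W=0$, we obtain
\[
0\le\frac{\E W(e^{tW}-1)}{t\,\E e^{tW}}\le1+b_3t+C .
\]
Using both signs of $t$, we conclude that $|b_3|\le C\delta$.

Let $B\ge1$ be a constant to be chosen, and let $I=[z,z+\ell]$ with $\ell=B\delta$. Take a smooth nonincreasing function $g$ that equals $1$ to the left of $I$ and $0$ to its right, with $|g'|\le C/\ell$ and $|g''|\le C/\ell^2$. The bounded solution of Stein's equation $f'(w)-wf(w)=g(w)-\E g(Z)$ satisfies $|f|,|f'|\le2$; see~\cite[Lemma~2.4]{CGS11}. Differentiating the equation gives $f''=g'+f+wf'$ and $f'''=g''+2f'+wf''$. Hence
\[
|f''(w)|\le C\bigl(1+|w|+\ell^{-1}\ind_I(w)\bigr),\qquad
|f'''(w)|\le C\bigl(1+w^2+\ell^{-2}\ind_I(w)\bigr).
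\]
The probability that $W$ is within distance $\delta$ of $I$ is at most $3\ell+2\Delta$. By Lemma~\ref{lem:exp},
\[
|\E g(W)-\E g(Z)|\le C\delta\Bigl(1+\frac{\ell+\Delta}{\ell}\Bigr)+C\delta^2\Bigl(1+\frac{\ell+\Delta}{\ell^2}\Bigr)\le C\delta+\frac{C\Delta}{B}.
\]
As $z$ is arbitrary, $\Delta\le B\delta+C\delta+C\Delta/B$, where $C$ does not depend on $B$. It remains to choose $B$ large.
\end{proof}

For general $k$ we follow Janson~\cite{Jan88} in using Marcinkiewicz's theorem~\cite{Mar39}: if $P$ is a polynomial and $e^{P}$ is a characteristic function, then $\deg P\le2$. Janson's proof needs bounds on cumulants of all large orders. We replace them by a differential equation.

\begin{prop}\label{prop:CLT}
Let $k\ge2$. If $(\xi_i)$ satisfies $\LD(k)$ and $\delta_n:=nD^k/\sigma^{k+1}\to0$, then $W\to Z$ in distribution.
\end{prop}

\begin{proof}
With $b_r$ from Lemma~\ref{lem:exp}, put $\lambda_n=\max_{2\le r\le k}|b_r|^{1/r}\ge1$ and $\varphi_n(t)=\E e^{\ii tW/\lambda_n}$. The lemma gives
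\[
\varphi_n'(t)=\ii\sum_{r=2}^k\frac{b_r}{\lambda_n^r}(\ii t)^{r-1}\varphi_n(t)+O(\delta_n|t|^k),\qquad\varphi_n(0)=1 .
\]
Every subsequence has a further subsequence along which $b_r/\lambda_n^r\to a_r$ for all $r$, where $\max_r|a_r|=1$. Solving the linear equation, we see that along it
\[
\varphi_n(t)\to\exp\Bigl(\sum_{r=2}^k\frac{a_r}{r}(\ii t)^r\Bigr)\qquad\text{for all }t\in\R .
\]
The limit is a characteristic function by L\'evy's continuity theorem, so $a_r=0$ for $r\ge3$. Hence $a_2=1$ and $\lambda_n\to1$, and $W\to Z$ along this subsequence.
\end{proof}

\subsection{Variance control}
The following comparison is essentially the one in~\cite{DT}.

\begin{lem}\label{lem:var}
Under Assumption~\ref{as:smooth} and $\LD(1)$, for $|y|\le\varepsilon$ we have $|\E S_y-n\alpha-n\theta_ny|\le Any^2$ and
\[
|\var S_y-\var S_0|\le2AnD|y|,\qquad\var(S_y-S_0)\le AnD|y| .
\]
\end{lem}

\begin{proof}
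The first bound is Taylor's formula. Let $I_i^y=\ind\{X_i\le m_\alpha+y\}$ and $J_i=I_i^y-I_i^0$. If $V$ takes values in an interval of length one, then $|\cov(J_i,V)|\le\E|J_i|\le A|y|$. Moreover,
\[
\cov(I_i^y,I_j^y)-\cov(I_i^0,I_j^0)=\cov(J_i,I_j^y)+\cov(I_i^0,J_j).
\]
Summing over the at most $nD$ dependent pairs gives the other two bounds.
\end{proof}

\subsection{Bounds on derivatives of densities}
The last two lemmas are used in the counterexample. Let $\rho(x)=1/(\pi\cosh x)$. This is a probability density with $\rho'/\rho=-\tanh$ and $|\rho^{(r)}|\le C_r\rho$ for all $r$.

\begin{lem}\label{lem:reg}
Let $(\vb_f)_{f\in F}$ be a finite family of vectors that spans $\R^V$, and define the norm
\[
\|\vz\|:=\min\Bigl\{\sum_f|\lambda_f|\;:\;\vz=\sum_f\lambda_f\vb_f\Bigr\}.
\]
Let $(\chi_f)$ be i.i.d.\ with density $\rho$, and let $\vY'$ be an independent random vector. Then $\sum_f\chi_f\vb_f+\vY'$ has a smooth positive density $q$, and
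\[
q(\vy+\vz)\le e^{\|\vz\|}q(\vy),\qquad
|\partial_{\vz_1}\cdots\partial_{\vz_r}q(\vy)|\le C_r\|\vz_1\|\cdots\|\vz_r\|\,q(\vy),
\]
where $C_r$ depends only on $r$.
\end{lem}

\begin{proof}
The product density $\rho^{\otimes F}$ satisfies both inequalities for the $\ell_1$ norm on $\R^F$. The density of $\sum_f\chi_f\vb_f$ at $\vy$ is a constant times the integral of $\rho^{\otimes F}$ over the affine subspace $\{\chi:\sum_f\chi_f\vb_f=\vy\}$. Translating $\vy$ by $\sum_f\lambda_f\vb_f$ translates this subspace by $\lambda$. Both inequalities are preserved by this integration and by convolution with the law of $\vY'$.
\end{proof}

\begin{lem}\label{lem:wick}
Let $R\ge1$ and $\omega=(R/2)^k$. Let $g(\zeta)=\zeta^{k+1}+\sum_{l=1}^{k+1}g_l\zeta^{k+1-l}$ be a real polynomial with $|g_l|\le2^{k+1}R^l$. Then
\[
g\Bigl(\frac1\omega\frac{d}{dx}\Bigr)^2\phi\ge-C\phi\qquad\text{on }\R,
\]
where $C$ depends only on $k$.
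\end{lem}

\begin{proof}
Since $\phi^{(j)}(x)=\phi(x)\,\E(-x+\ii Z)^j$, the left-hand side at $x$ equals $\phi(x)\,\E g(\zeta+\ii Z/\omega)^2$, where $\zeta=-x/\omega$. Write $g(\zeta+\ii Z/\omega)=g(\zeta)+\Delta$. Then
\[
\operatorname{Re}\,(g(\zeta)+\Delta)^2\ge\tfrac12g(\zeta)^2-3|\Delta|^2 .
\]
We have $|g'(w)|\le C(|w|+R)^k$ for complex $w$, and $\omega\ge2^{-k}$. Therefore
\[
\E|\Delta|^2\le C\omega^{-2}(|\zeta|+R)^{2k}\le C(1+|\zeta|/R)^{2k}.
\]
If $C_1$ is a large constant and $|\zeta|\ge C_1R$, then $\frac12g(\zeta)^2\ge\frac18\zeta^{2k+2}\ge3\E|\Delta|^2$. If $|\zeta|\le C_1R$, then $\E|\Delta|^2\le C$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Normal approximation of sample quantiles}

\begin{proof}[Proof of Theorems~\ref{thm:BE} and~\ref{thm:CLT}]
Let $\sigma=\sigma_n\sqrt n$ and $\beta=D/\sigma$. For $|x|\le c/\beta$, with $c$ small, put $y=x\sigma/(n\theta_n)$. By~\eqref{eq:varup},
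\[
|y|\le nD|y|/\sigma^2\le A\beta|x| .
\]
Lemma~\ref{lem:var} now shows that $\sigma^2/2\le\var S_y\le2\sigma^2$, and that $x':=(\E S_y-n\alpha)/\sqrt{\var S_y}$ satisfies $|x'-x|\le C\beta x^2\le|x|/2$. Hence
\[
|\Phi(x')-\Phi(x)|\le C\beta x^2\phi(x/2)\le C\beta .
\]
Let $W_y$ be the standardization of $S_y$. By~\eqref{eq:link}, $\pr(\widehat Q_n\le x)=\pr(W_y>-x')$, and so
\begin{equation}\label{eq:transfer}
|\pr(\widehat Q_n\le x)-\Phi(x)|\le\dks(W_y,Z)+C\beta .
\end{equation}

Suppose that $\LD(3)$ holds and let $\delta=\sqrt{nD^3}/\sigma^2\ge\beta$. By Proposition~\ref{prop:BE}, the right-hand side of~\eqref{eq:transfer} is at most $C\delta$. This bound extends to $|x|>c/\beta$ by monotonicity, because $\Phi(-c/\beta)\le C\beta$. Theorem~\ref{thm:BE} follows.

In the setting of Theorem~\ref{thm:CLT}, \eqref{eq:varup} gives $\beta^{k-1}\le nD^k/\sigma^{k+1}\to0$. Thus~\eqref{eq:transfer} eventually applies to each fixed $x$, and its right-hand side tends to zero by Proposition~\ref{prop:CLT}.
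\end{proof}

\subsection{A locally dependent vector on a network}\label{ssec:network}
The rest of this section proves Theorem~\ref{thm:counter}. Fix $k\ge2$ and put $K=k+1$. Let $s$ be a large power of two, which will be the scale of the coordinate sum, and set
\begin{equation}\label{eq:param}
M=2^h=s^{40k},\quad d=s^{4k+1},\quad\Lambda=s^{2k+1},\quad H=s\Lambda d,\quad\kappa=\frac{s\Lambda H}{M}=\frac{s^{8k+5}}{M}.
\end{equation}
We write $f\lessapprox g$ if $f\le Ch^Cg$. Note that $h$ is of order $\log s$.

\medskip\noindent\textit{The network.}
For each $i\in[K]$, the $i$th \emph{layer} has vertices $(i,l,a)$, where $0\le l\le h$ and $a\in\{0,1\}^h$. There is a directed edge from $(i,l-1,a)$ to $(i,l,a')$ whenever $a$ and $a'$ agree outside the $l$th coordinate. The vertex $o(i,a)=(i,0,a)$ is a \emph{source} with label $a$. For each $a$, we identify the $K$ vertices $(i,h,a)$ to form a single \emph{sink} $\bar o(a)$. The edge set $E$ has $2KhM$ elements, and all degrees are at most $2K$.

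For an edge $e$ from $x$ to $x'$, let $\vb_e=\ve_x-\ve_{x'}$. For $\psi\in\R^E$, write $B\psi=\sum_e\psi_e\vb_e$, and put $\vv=M^{-1}\sum_a\ve_{\bar o(a)}$. Let $\vartheta^{i,a}_e$ be the probability that a uniformly random directed path from $o(i,a)$ to the sinks uses the edge $e$. The path ends at a uniform sink, so
\begin{equation}\label{eq:flow}
\ve_{o(i,a)}=\vv+B\vartheta^{i,a},\qquad\sum_e\vartheta_e^{i,a}=h,\qquad\sum_a\vartheta_e^{i,a}=\tfrac12\ \text{ for $e$ in layer $i$}.
\end{equation}
For $u\in[-1,1]^E$ and nonempty $I\subseteq[K]$, define
\[
\tau_{i,a}(u)=\sum_e\vartheta_e^{i,a}u_e,\qquad\mu_I(u)=\frac1M\sum_a\prod_{i\in I}\tau_{i,a}(u).
\]
These are the averages that will obstruct positivity. Put $p_I=\lceil k/|I|\rceil$ and $r_I=p_I|I|$, so that $k\le r_I\le2k$.

\medskip\noindent\textit{The probes.}
For each nonempty $I\subseteq[K]$ we add a set $\cP_I$ of $Md$ new vertices, called \emph{probes}. We attach $d$ of them to each source $o(1,a)$. Each probe reads a few edges, chosen by the next lemma.

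\begin{lem}\label{lem:sample}
For large $s$, one can assign to each probe $x\in\cP_I$ a set $J_x\subseteq E$ of $r_I$ vertex-disjoint edges so that the following holds. Each edge belongs to at most $Cd$ of the sets $J_x$, and for all $I$ and all $u\in[-1,1]^E$,
\[
\bigl|\widehat\mu_I(u)-\mu_I(u)^{p_I}\bigr|\le s^{-2k},\qquad\text{where }\ \widehat\mu_I(u):=\frac{h^{r_I}}{Md}\sum_{x\in\cP_I}u_x,\quad u_x:=\prod_{e\in J_x}u_e .
\]
\end{lem}

\begin{proof}
Generate a random list $J$ of $r_I$ edges as follows. Choose $p_I$ independent uniform labels. For each such label $a$ and each $i\in I$, independently choose an edge with law $\vartheta^{i,a}/h$. Then $\mu_I(u)^{p_I}=h^{r_I}\E\prod_{e\in J}u_e$, and each entry of $J$ is uniform on its layer.

Entries that come from different choices of label are independent. Entries that come from the same choice lie in different layers, so they can meet only at a sink. Given the label, they are independent and each contains a given sink with probability $1/(hM)$. Hence the entries are vertex-disjoint with probability at least $1-C/M$.

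Let the $J_x$ be independent copies of $J$ conditioned on this event. The conditioning changes $\E\prod_{e\in J}u_e$ by at most $C/M$. By Hoeffding's inequality and a union bound, with probability tending to one,
\[
\Bigl|\frac1{Md}\sum_{x\in\cP_I}(u_x-\E u_x)\Bigr|\le\sqrt{4Kh/d}\qquad\text{for all $I$ and all }u\in\{-1,1\}^E .
\]
The sum is affine in each $u_e$, so this bound holds on all of $[-1,1]^E$. The total error is $\lessapprox d^{-1/2}$, which is less than $s^{-2k}$ for large $s$. Finally, $\pr(e\in J_x)\le C/M$ for all $e$ and $x$. The multiplicity bound follows from Chernoff's inequality and a union bound over $E$.
\end{proof}

Fix such sets $J_x$, and let $V$ consist of the network vertices and the probes. Give each network vertex the \emph{weight} $w_x=1$ and each probe the weight $w_x=1/d$. For a probe $x$ attached to $o(1,a)$, let $\vb_x=(\ve_x-\ve_{o(1,a)})/d$. Also let $\vb_*=\ve_{\bar o(0)}$. Let $F$ consist of the edges, the probes and the symbol $*$. The vectors $(\vb_f)_{f\in F}$ span $\R^V$, and in the norm of Lemma~\ref{lem:reg},
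\begin{equation}\label{eq:norms}
\|\ve_x\|\le2h+1\ \text{ for network vertices},\qquad\|\ve_x\|\le2d\ \text{ for probes}.
\end{equation}

\medskip\noindent\textit{The random vector.}
All the following variables are independent.
\begin{itemize}
\item $(\chi_f)_{f\in F}$ and $(\psi_e)_{e\in E}$ have density $\rho$.
\item $(Z_f)_{f\in F}$, $(Z'_a)_{a\in\{0,1\}^h}$ and the entries of $\eta=(\eta_I)_{\emptyset\ne I\subseteq[K]}$ are standard normal.
\item Each probe $x$ has a variable $U_x$ that is uniform on $[-1,1]$.
\item Each probe is \emph{marked} with probability $1/d$.
\end{itemize}
From now on $u_e=-\tanh\psi_e$, and $\tau_{i,a},\mu_I,\widehat\mu_I,u_x$ are evaluated at this $u$.

Call a probe $x$ \emph{active} if it is marked and no other probe $x'$ with $J_{x'}\cap J_x\ne\emptyset$ is marked. The sets $J_x$ of active probes are disjoint, and $\pi_x:=\pr(x\text{ is active})\ge c/d$ by Lemma~\ref{lem:sample}. For $x\in\cP_I$, put
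\[
\nu_x=\frac{\Lambda h^{r_I}\eta_Iu_x}{Md\,\pi_x\,\kappa}\,\ind\{x\text{ is active},\ |\eta|\le H\},\qquad\epsilon_x=\operatorname{sign}(\nu_x-U_x).
\]
We have $|\nu_x|\lessapprox1/s$, so $\nu_x$ is the mean of $\epsilon_x$ given all variables except $U_x$. Define
\[
\vY^0=\sum_{f\in F}(\chi_f+Z_f)\vb_f+\frac{s}{\sqrt M}\sum_aZ'_a\ve_{\bar o(a)},\qquad
\Xi=\kappa\sum_{\text{probes }x}\epsilon_x\ve_x,
\]
and
\[
\vY=\vY^0+B\psi+\Xi .
\]
Let $q$ and $p$ be the densities of $\vY^0$ and $\vY$. Lemma~\ref{lem:reg} applies to both.

Let $\mathcal G$ be the $\sigma$-field generated by $\eta$ and the marks. Given $\mathcal G$, each coordinate of $\vY$ is a function of a specified set of the remaining independent variables. A probe $x$ uses $\chi_x,Z_x,U_x$ and $(\psi_e)_{e\in J_x}$. A network vertex uses the variables that appear in its coordinate of $\vY^0+B\psi$. Define a graph $\Gamma$ on $V$ by joining two vertices if they use a common variable, or if they are sources with the same label. Let $\Gamma(T)$ consist of $T$ and its neighbors. Every vertex has at most $C$ neighbors in the network and at most $Cd$ among the probes, so
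\begin{equation}\label{eq:weight}
\sum_{x'\in\Gamma(\{x\})}w_{x'}\le C\quad\text{for all }x\in V,\qquad\text{and}\qquad\sum_{x\in V}w_x\le CMh .
\end{equation}

\begin{lem}\label{lem:LD}
If $T\subseteq V$ and $|T|\le k$, then $Y_T$ is independent of $Y_{V\setminus\Gamma(T)}$. Moreover, $Y_T$ has the law that it would have if the $\epsilon_x$ were i.i.d.\ uniform signs, independent of all the other variables.
\end{lem}

\begin{proof}
Given $\mathcal G$, the two families use disjoint sets of independent variables. It is therefore enough to prove the second claim conditionally on $\mathcal G$.

Let $E_T$ be the set of edges incident to the network vertices in $T$. We need to show that, given $\mathcal G$ and $\psi_{E_T}$, the product $\prod_{x\in T'}\epsilon_x$ has mean zero for every nonempty set $T'$ of probes in $T$. Averaging over the $U_x$ replaces this product by $\prod_{x\in T'}\nu_x$, which vanishes unless every probe in $T'$ is active. In that case fix $x\in T'$. The set $T$ has at most $k-1$ network vertices, while $J_x$ has at least $k$ vertex-disjoint edges. So some $e\in J_x$ lies outside $E_T$. This edge belongs to no other active probe. Hence $u_e$ occurs exactly once in the product, and $\E u_e=0$.
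\end{proof}

\subsection{Positivity}
Consider the operator
\[
\cD=\frac{s^K}{M}\sum_a\prod_{i=1}^K\partial_{\ve_{o(i,a)}} .
\]

\begin{prop}\label{prop:pos}
There is $C_0>0$, depending only on $k$, such that $\cD^2p\ge-C_0\,p$ everywhere on $\R^V$ for all large $s$.
\end{prop}

\begin{proof}
All estimates in this proof are uniform in the point $\vy\in\R^V$. Define
\[
\vu_I(\psi)=\frac{h^{r_I}}{Md}\sum_{x\in\cP_I}u_x\ve_x,\qquad\Xi^*(\psi,\eta)=\Lambda\sum_I\eta_I\vu_I(\psi).
\]
By the choice of $\nu_x$, we have $\E(\Xi\mid\psi,\eta)=\Xi^*\ind\{|\eta|\le H\}$. Let
\[
p^*_\psi(\vy)=\E_\eta\,q(\vy-B\psi-\Xi^*),\qquad p^*=\E_\psi\,p_\psi^* ,
\]
where a subscript on $\E$ shows the variable that is averaged. We compare $p$ with $p^*$, integrate by parts in $\psi$, and then use the Gaussian part of $p^*_\psi$.

First we dispose of large values of $\eta$. By~\eqref{eq:norms}, $\|\Xi^*\|\lessapprox\Lambda d|\eta|$, so $\|\Xi^*\|\le H|\eta|/4$ for large $s$. Write $q_0=q(\vy-B\psi)$. Lemma~\ref{lem:reg} gives $p^*_\psi(\vy)\ge ce^{-H/4}q_0$, and also $q(\vy-B\psi-\Xi^*)\le e^{|\eta|^2/4}q_0$ when $|\eta|>H$. Therefore
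\begin{equation}\label{eq:tail}
\E_\eta\Bigl[|\eta|^{2K}\bigl(q_0+q(\vy-B\psi-\Xi^*)\bigr)\ind\{|\eta|>H\}\Bigr]\le e^{-H^2/6}\,p^*_\psi(\vy).
\end{equation}

\medskip\noindent\textit{Step 1: replacing $\Xi$ by $\Xi^*$.} We claim that
\begin{equation}\label{eq:step1}
p=(1+o(1))\,p^*,\qquad\cD^2p=\cD^2p^*+o(1)\,p^* .
\end{equation}
Fix $\psi$ and $\eta$. Then $\Xi$ is a function of at most $CMd$ independent variables, namely the marks and the $U_x$. Changing one of them changes at most $2k+1$ signs. Indeed, the mark of $x$ affects only $x$ and those probes $x'$ that are active when $x$ is unmarked and have $J_{x'}\cap J_x\neq\emptyset$. There are at most $|J_x|$ such probes.

Let $\Xi_j$ be the Doob martingale that reveals these variables one at a time. It runs from $\E(\Xi\mid\psi,\eta)$ to $\Xi$, and $\|\Xi_j-\Xi_{j-1}\|\le C\kappa d\le1$. Let $L$ be the identity or $\cD^2$. We expand $Lq$ to second order. The linear term has mean zero, so Lemma~\ref{lem:reg} and~\eqref{eq:norms} give
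\[
\bigl|\E\,Lq(\vy-B\psi-\Xi_j)-\E\,Lq(\vy-B\psi-\Xi_{j-1})\bigr|\lessapprox s^{2K}(\kappa d)^2\,\E\,q(\vy-B\psi-\Xi_{j-1}).
\]
By~\eqref{eq:param},
\[
Md\cdot s^{2K}(\kappa d)^2=s^{30k+15}/M\le s^{-5}.
\]
Taking $L$ to be the identity shows that $\E\,q(\vy-B\psi-\Xi_j)=(1+o(1))\,q(\vy-B\psi-\Xi_0)$ uniformly in $j$. Summing over $j$, we then find for both choices of $L$ that
\[
\E\,Lq(\vy-B\psi-\Xi)=Lq(\vy-B\psi-\Xi_0)+o(1)\,q(\vy-B\psi-\Xi_0).
\]
Now average over $\eta$ and $\psi$. Since $|Lq|\lessapprox s^{2K}q$, the bound~\eqref{eq:tail} allows us to replace $\Xi_0$ by $\Xi^*$. This proves~\eqref{eq:step1}.

\medskip\noindent\textit{Step 2: integration by parts.} Define the real polynomial
\[
g_\psi(\zeta)=\frac1M\sum_a\prod_{i=1}^K(\zeta+s\tau_{i,a})=\zeta^K+\sum_{I\ne\emptyset}s^{|I|}\mu_I\,\zeta^{K-|I|}.
\]
We claim that
\begin{equation}\label{eq:step2}
\cD^2p^*=\E_\psi\bigl[g_\psi(s\partial_{\vv})^2p_\psi^*\bigr]+o(1)\,p^* .
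\end{equation}
Fix labels $a,a'$, possibly equal. List the sources $o(i,a)$ and $o(i,a')$ as $x_1,\dots,x_{2K}$, and let $\vartheta^1,\dots,\vartheta^{2K}$ be the corresponding vectors in~\eqref{eq:flow}. For $z\in\R^{2K}$, put $\bar z=\sum_jz_j$ and $\vartheta(z)=\sum_jz_j\vartheta^j$. By~\eqref{eq:flow} and the substitution $\psi\mapsto\psi+\vartheta(z)$,
\[
p^*\Bigl(\vy+\sum_jz_j\ve_{x_j}\Bigr)=\E_\eta\int q\Bigl(\vy+\bar z\vv-B\psi-\Xi^*\bigl(\psi+\vartheta(z),\eta\bigr)\Bigr)\,\rho^{\otimes E}\bigl(\psi+\vartheta(z)\bigr)\,d\psi .
\]
To obtain $\cD^2p^*(\vy)$, we apply $s^{2K}\partial_{z_1}\cdots\partial_{z_{2K}}$ at $z=0$ and average over $a,a'$. Lemma~\ref{lem:reg} justifies differentiating under the integral.

Consider first the terms in which some derivative falls on $\Xi^*$. All derivatives of $\tanh$ are bounded. So any $z$-derivative of $u_x$ that involves $z_j$ is at most $C\sum_{e\in J_x}\vartheta_e^j$ in absolute value. By Lemma~\ref{lem:sample}, the sum of these bounds over all probes is at most $Cdh$. Hence each $z$-derivative of $\Xi^*$ has norm $\lessapprox\Lambda d|\eta|/M$. Also $\|\vv\|\lessapprox1$, and the $z$-derivatives of $\rho^{\otimes E}$ are $\lessapprox\rho^{\otimes E}$ in absolute value. By Lemma~\ref{lem:reg} and~\eqref{eq:tail}, the total size of these terms is
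\[
\lessapprox s^{2K}\frac{\Lambda dH}{M}\,p^*=\frac{s^{14k+7}}{M}\,p^*,
\]
which is $o(1)\,p^*$.

In the other terms, each $\partial_{z_j}$ acts either on $q$ as $\partial_{\vv}$, or on $\rho^{\otimes E}$. Different layers have disjoint edge sets. Within layer $i$, a single derivative multiplies $\rho^{\otimes E}$ by $\tau_{i,a}$ or $\tau_{i,a'}$. The two derivatives together multiply it by
\[
\tau_{i,a}\tau_{i,a'}+\sum_e\vartheta_e^{i,a}\vartheta_e^{i,a'}(\log\rho)''(\psi_e).
\]
We have $|(\log\rho)''|\le1$, and by~\eqref{eq:flow} the average of $\sum_e\vartheta_e^{i,a}\vartheta_e^{i,a'}$ over $a,a'$ is $h/(2M)$. So dropping the sum over $e$ causes an error $\lessapprox s^{2K}p^*/M$. What is left is exactly the main term in~\eqref{eq:step2}.

\medskip\noindent\textit{Step 3: the variance supplied by the probes.} Fix $\psi$, and set
\[
R=\max\Bigl\{1,\ \max_Is|\mu_I|^{1/|I|}\Bigr\},\qquad\omega=(R/2)^k .
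\]
Then $g_\psi$ satisfies the hypothesis of Lemma~\ref{lem:wick}. The function $p^*_\psi$ is the density of the sum of $B\psi+\sum_f\chi_f\vb_f$ and an independent centered Gaussian vector. The covariance form of this Gaussian vector is
\[
\Sigma(\vt)=\sum_{f\in F}\langle\vt,\vb_f\rangle^2+\frac{s^2}M\sum_at_{\bar o(a)}^2+\Lambda^2\sum_I\langle\vt,\vu_I\rangle^2 .
\]
We claim that
\begin{equation}\label{eq:step3}
\Sigma(\vt)\ge s^2\omega^2\langle\vt,\vv\rangle^2\qquad\text{for all }\vt\in\R^V .
\end{equation}
If $R\le2$, this follows by applying Jensen's inequality to the middle term.

Suppose that $R>2$, and let $I$ attain the maximum in the definition of $R$. Then $|\mu_I|^{p_I}=(R/s)^{r_I}\ge R^ks^{-2k}$, and Lemma~\ref{lem:sample} gives
\[
\Lambda|\widehat\mu_I|\ge s(R^k-1)\ge\tfrac12sR^k\ge2s\omega .
\]
A probe $x$ attached to $o(1,a)$ satisfies $\ve_x=\vv+d\,\vb_x+B\vartheta^{1,a}$. Together with~\eqref{eq:flow}, this gives
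\[
\vu_I=\widehat\mu_I\vv+\sum_{f\in F}\lambda_f\vb_f\qquad\text{with }|\lambda_f|\le h^{2k}/M .
\]
Since $|F|\le CMd$, we have $|\lambda|\lessapprox\sqrt{d/M}$, so $\Lambda|\lambda|\le1$ for large $s$. By the Cauchy--Schwarz inequality,
\[
2s\omega|\langle\vt,\vv\rangle|\le\Lambda|\langle\vt,\vu_I\rangle|+\Lambda|\lambda|\Bigl(\sum_f\langle\vt,\vb_f\rangle^2\Bigr)^{1/2}\le2\sqrt{\Sigma(\vt)} .
\]
This proves~\eqref{eq:step3}.

By~\eqref{eq:step3}, the Gaussian vector has the law of $s\omega Z\vv$ plus an independent Gaussian vector. Thus
\[
p^*_\psi(\vy)=\int_\R\tilde q(\vy-s\omega x\vv)\,\phi(x)\,dx
\]
for a density $\tilde q$ to which Lemma~\ref{lem:reg} applies. Integrating by parts and using Lemma~\ref{lem:wick}, we get
\[
g_\psi(s\partial_{\vv})^2p^*_\psi(\vy)=\int_\R\tilde q(\vy-s\omega x\vv)\;g_\psi\Bigl(\frac1\omega\frac{d}{dx}\Bigr)^2\phi(x)\,dx\ge-Cp_\psi^*(\vy).
\]
The constant does not depend on $\psi$ or $s$. Averaging over $\psi$ and using~\eqref{eq:step1} and~\eqref{eq:step2} completes the proof.
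\end{proof}

\subsection{Limiting distribution of the sample median}\label{ssec:median}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We perturb the vector $\vY$, encode it by bits, and then pass to continuous observations.

\medskip\noindent\textit{The perturbed vector.}
By Lemma~\ref{lem:reg}, all derivatives of $p$ are integrable, so $\int\cD^2p=0$. By Proposition~\ref{prop:pos}, the function $p+C_0^{-1}\cD^2p$ is the density of a random vector $\vY'$. Its characteristic function is
\begin{equation}\label{eq:cf}
\E e^{\ii\langle\vt,\vY'\rangle}=\Bigl(1+\frac{(-1)^K}{C_0}P(\vt)^2\Bigr)\E e^{\ii\langle\vt,\vY\rangle},\qquad P(\vt)=\frac{s^K}M\sum_a\prod_{i=1}^Kt_{o(i,a)} .
\end{equation}
Let $|T|\le k$, and suppose that $\vt$ vanishes on $\Gamma(T)\setminus T$. If $T$ contains a source with label $a$, then another source with this label lies in $\Gamma(T)\setminus T$, because $K>k$. So $P(\vt)$ does not depend on $t_T$. By Lemma~\ref{lem:LD}, the right-hand side of~\eqref{eq:cf} therefore factorizes. We conclude that $Y'_T$ is independent of $Y'_{V\setminus\Gamma(T)}$ and has the same law as $Y_T$.

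Every $\vb_f$ other than $\vb_*$ has coordinate sum zero. Hence
\[
\sum_xY_x=\frac{s}{\sqrt M}\sum_aZ'_a+\chi_*+Z_*+\kappa\sum_x\epsilon_x .
\]
The signs are centered and pairwise uncorrelated by the proof of Lemma~\ref{lem:LD}. So the last term has second moment at most $C\kappa^2Md=o(1)$. It follows that $s^{-1}\sum_xY_x$ converges to $Z$ in distribution and that its variance tends to $1$.

The vectors $\vY$ and $\vY'$ have the same two-dimensional marginals, so the variance of $s^{-1}\sum_xY_x'$ also tends to $1$. By~\eqref{eq:cf}, this sum converges in distribution to a random variable $W_\infty$ with
\[
\E e^{\ii tW_\infty}=\bigl(1+C_0^{-1}(\ii t)^{2K}\bigr)e^{-t^2/2}.
\]

Each $Y_x'$ is symmetric, and we claim that $\E\exp(c|Y_x'|/w_x)\le C$. Indeed, $Y_x/w_x$ is a linear combination of variables with uniformly exponential tails, and the absolute values of its coefficients sum to at most $C$. Here we use $\kappa d\le1$ and $s\le\sqrt M$. Put $Y_x''=Y'_x\ind\{|Y'_x|\le w_xh^2\}$. Since $|V|\le e^{Ch}$, Minkowski's inequality shows that $\sum_x(Y'_x-Y_x'')\to0$ in $L^2$.

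\medskip\noindent\textit{Encoding by bits.}
Given a large $n$, choose the power of two $s$ with $n^{1/(90k)}\le s<2n^{1/(90k)}$. Put $\Theta=\sqrt n/(2s)$ and $\ell_x=\lceil\Theta w_xh^2\rceil$. Note that $\Theta\ge d$, so $\ell_x\le2\Theta w_xh^2$.

Do the following for each $x\in V$, with fresh independent randomness. Round $\Theta Y''_x$ to one of the two nearest integers $R_x$, in such a way that $\E(R_x\mid Y_x'')=\Theta Y_x''$. Then $|R_x|\le\ell_x$. Create a block of $2\ell_x$ bits, and set a uniformly chosen subset of $\ell_x+R_x$ of them equal to $1$ and the others equal to $0$. Since $\E R_x=0$, every bit is fair.

By~\eqref{eq:weight}, the number of bits created is at most $C\Theta Mh^3\le Cn^{17/18}h^3=o(n)$. Add independent fair bits to obtain $B_1,\dots,B_n$. Let $G$ join two bits if they are in the same block or if their blocks are adjacent in $\Gamma$. Any $k$ bits meet at most $k$ blocks. Hence $\LD(k)$ holds with the neighborhoods of $G$, and by~\eqref{eq:weight},
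\[
D\le C\Theta h^2\le n^{\frac12-\frac1{100k}}\qquad\text{for large }n .
\]

The rounding errors have total variance at most $|V|=o(n)$. Thus $2n^{-1/2}\sum_xR_x\to W_\infty$ in distribution, and its variance tends to $1$. The added bits contribute an independent binomial variable with variance $n/4+o(n)$. So $\sigma^2:=\var\sum_iB_i$ satisfies $\sigma^2/n\to1/2$, and
\begin{equation}\label{eq:limit}
\frac1\sigma\Bigl(\sum_iB_i-\frac n2\Bigr)\to\frac{W_\infty+Z}{\sqrt2}\qquad\text{in distribution},
\end{equation}
with $Z$ independent of $W_\infty$. The limit has characteristic function $(1+c_k(\ii t)^{2K})e^{-t^2/2}$, where $c_k=2^{-K}C_0^{-1}$. Its density is therefore $(1+c_k\He_{2K})\phi$.

\medskip\noindent\textit{The observations.}
Let $X_i=(1-2B_i)U'_i$, where the $U'_i$ are i.i.d.\ uniform on $(0,1)$ and independent of the bits. Then each $X_i$ is uniform on $[-1,1]$, the neighborhoods are unchanged, and $S_0=\sum_iB_i$. This proves (1) and (2).

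Fix $x\in\R$ and put $y=2x\sigma/n$. Then $\E(S_y-S_0)=x\sigma$, and Lemma~\ref{lem:var} gives $\var(S_y-S_0)=O(D\sqrt n)=o(\sigma^2)$. By~\eqref{eq:link},
\[
\pr(\widehat Q_n\le x)=\pr\Bigl(\frac{S_0-n/2}{\sigma}+\frac{S_y-S_0}{\sigma}>0\Bigr),
\]
and the second fraction tends to $x$ in probability. The limit law in~\eqref{eq:limit} is continuous and symmetric, so (3) follows.
\end{proof}

\section{Optimal exponent and rate of convergence}\label{sec:optimal}

Theorem~\ref{thm:BE} has the correct order when $\sigma_n^2$ is comparable to $D$, where it reads $\sqrt{D/n}$. To see this, take an odd number $N$ of i.i.d.\ variables with $F''\neq0$ at the median, and repeat each of them $n/N$ times. The sample median is unchanged, and its error is of exact order $N^{-1/2}$ by~\cite[Section~5]{DT}.

When $\sigma_n$ is of order one, we do not know whether the power $3/2$ of $D$ is optimal. Theorem~\ref{thm:counter} shows that it cannot be lowered to $1$, even with additional logarithmic factors and any fixed number of levels. Indeed, a bound of the form $CD^{\beta}(\log n)^C/\sqrt n$ under $\LD(k)$ forces $\beta\ge1+\frac1{50k-1}$.

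The restriction to $k\ge2$ in Theorem~\ref{thm:CLT} is necessary. Let the $X_{2i-1}$ be i.i.d.\ uniform on $[-1,1]$ and let $X_{2i}=\epsilon X_{2i-1}$, where $\epsilon$ is a single independent uniform sign. Then $\LD(1)$ holds with $D=2$, but the limit of $\sqrt n\,Q_n$ for the median has an atom at zero. In this example the hidden variable changes the variance of the sum through the pair correlations. In Section~\ref{ssec:network} the hidden variable $\eta$ leaves every $k$-dimensional marginal unchanged.

Corollary~\ref{cor:gamma} determines $\frac12-\gamma_k$ up to an absolute constant factor. We have not tried to optimize the parameters in~\eqref{eq:param}, and the exact exponent remains open.

\begin{question}
Does $k(\frac12-\gamma_k)$ converge as $k\to\infty$? What is the value of $\gamma_3\in[\frac13,\frac12)$?
\end{question}

\end{document}
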